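\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{\bf A short proof of the EPSS semi-convergence theorem for singular generalized saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\textwidth}{0.02in}\\
{\bf Abstract.} In (M. Masoudi, D.K. Salkuyeh, Semi-convergence of the EPSS method for singular generalized saddle point problems, arXiv:1911.10757, 2019) a condition was given under which the extended positive-definite and skew-Hermitian splitting (EPSS) iteration is semi-convergent. The result concerns consistent saddle point systems with a positive definite $(1,1)$-block and a positive semidefinite $(2,2)$-block, neither necessarily Hermitian. We give a short proof under the same hypotheses. It rests on two identities for the half-step of the iteration and on the Jordan canonical form, and it needs neither an index computation nor a division into cases. The same identities give a necessary and sufficient condition in terms of the blocks of the splitting. An example of order four shows that the condition of the theorem cannot be omitted.

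\medskip
\noindent{\it Keywords}: Saddle point problems, EPSS method, semi-convergence, power bounded matrix.\\
{\it AMS Subject Classification}: 65F10, 65F08.\\
\rule{\textwidth}{0.02in}

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{saddle}
\cA u=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}
\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b,
\end{equation}
in which $A\in\mathbb{C}^{n\times n}$ has a positive definite Hermitian part, $C\in\mathbb{C}^{m\times m}$ has a positive semidefinite Hermitian part, and $B\in\mathbb{C}^{m\times n}$ is arbitrary. The matrix $\cA$ may be singular, but the system is always assumed to have a solution. Applications of such generalized saddle point problems are surveyed in \cite{BGL}.

The methods of interest here are alternating iterations of Peaceman--Rachford type \cite{PR}, which were studied for singular operators as early as \cite{DP}. They include the Hermitian and skew-Hermitian splitting (HSS) method \cite{BGN,BG}, the positive-definite and skew-Hermitian splitting (PSS) method \cite{BGLY} and the deteriorated PSS (DPSS) method \cite{PNB}. Semi-convergence was analysed by Bai \cite{Bai} for the HSS method, by Liang and Zhang \cite{LZ} for a preconditioned DPSS method, and in \cite{CM,SR} for shift-splitting methods.

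Masoudi and Salkuyeh introduced the extended PSS (EPSS) method in \cite{MS1} and gave a condition for its semi-convergence in \cite[Theorem 1]{MS2}. Their proof checks the two parts of the classical criterion \cite{BP} separately. The index condition is obtained by a block computation of the null space of the square of the preconditioned matrix. For the eigenvalues of modulus one, the reader is referred to the argument of \cite[Theorem 3.2]{MS1}. We know of no other proof of this theorem. The closest later argument is that of Aslani and Salkuyeh \cite{AS}, for a related method with a scalar shift. They pass to a product of Cayley transforms, which is a contraction by Kellogg's lemma \cite{Kel}, and obtain the index condition from the fact, taken from \cite{Bai}, that a contraction and its adjoint have the same fixed vectors. They then exclude the other eigenvalues of modulus one in four cases.

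In this article, the whole of \cite[Theorem 1]{MS2} is deduced from two identities, \eqref{energy} and \eqref{pencil} below, for the vector produced by the first half-step. The first identity bounds the powers of the iteration matrix, which disposes of the index condition. It also shows that the half-step of an eigenvector has a zero first block when the eigenvalue has modulus one. The equality that the theorem excludes is then read off from the last block row of the second identity. No result of \cite{MS1,MS2} is used, and no cases have to be distinguished.

Our contribution is this arrangement; the underlying ideas are known. Identity \eqref{energy} is a weighted form of the computation behind Kellogg's lemma. The use of contractivity for the eigenvalue $1$ is as in \cite{Bai,AS}, and the use of the case of equality to remove the first block is as in \cite{BG,AS}. The half-step vector and expansions similar to \eqref{pencil} occur in the analysis of nonsingular systems in \cite[Theorems 3.1 and 3.2]{MS3}. The scalar equality that we derive is attributed in \cite{MS2} to the argument of \cite[Theorem 3.2]{MS1}, with which we have not compared our derivation.

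Our notation follows \cite{MS2}. The conjugate transpose, spectrum and null space of a matrix $X$ are written $X^*$, $\sigma(X)$ and $\nul(X)$. We abbreviate Hermitian positive definite and Hermitian positive semidefinite to HPD and HPSD. A matrix $X$ is called PD if $X+X^*$ is HPD, and PSD if $X+X^*$ is HPSD. An HPD matrix $\cW$ defines the norm $\|u\|_{\cW}=(u^*\cW u)^{1/2}$. Finally, $[z;r]$ is the column vector with blocks $z$ and $r$.

\section{Semi-convergence of the EPSS iteration}

We begin by recalling the method of \cite{MS1}. Write $A=A_P+A_S$, $B=B_P+B_S$ and $C=C_P+C_S$ with $A_S$ and $C_S$ skew-Hermitian, choose HPD matrices $P_\alpha$ and $P_\beta$, and put
\[
\cP=\begin{bmatrix}A_P&B_P^*\\-B_P&C_P\end{bmatrix},\qquad
\cS=\begin{bmatrix}A_S&B_S^*\\-B_S&C_S\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}P_\alpha&0\\0&P_\beta\end{bmatrix}.
\]
Then
\[
\cA=\cP+\cS,\qquad \cS^*=-\cS,\qquad \cP+\cP^*=\diag(A+A^*,\,C+C^*).
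\]
In particular, $\Sigma+\cP$ and $\Sigma\pm\cS$ are PD, and hence nonsingular. Starting from $u^0\in\mathbb{C}^{n+m}$, the EPSS method computes
\begin{equation}\label{iter}
\begin{cases}
(\Sigma+\cP)u^{k+\frac12}=(\Sigma-\cS)u^k+b,\\
(\Sigma+\cS)u^{k+1}=(\Sigma-\cP)u^{k+\frac12}+b,
\end{cases}
\end{equation}
so that its iteration matrix is
\[
\Gamma=(\Sigma+\cS)^{-1}(\Sigma-\cP)(\Sigma+\cP)^{-1}(\Sigma-\cS).
\]
A solution $\hat u$ of \eqref{saddle} is fixed by both half-steps, and therefore
\begin{equation}\label{error}
u^k=\hat u+\Gamma^k(u^0-\hat u).
\end{equation}

\begin{definition}
The iteration \eqref{iter} is semi-convergent if, for every $u^0$, the sequence $u^k$ has a limit and this limit solves \eqref{saddle}.
\end{definition}

We need one standard fact about matrix powers.

\begin{lemma}\label{powers}
If the powers of a square matrix are bounded, and it has no eigenvalue $\lambda\neq1$ with $|\lambda|=1$, then its powers converge.
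\end{lemma}

\begin{proof}
The $k$th power of a Jordan block with eigenvalue $\lambda$ has diagonal entries $\lambda^k$ and superdiagonal entries $k\lambda^{k-1}$. So, by the hypotheses, each block either is the $1\times1$ block $[1]$ or has $|\lambda|<1$. The powers of the latter blocks tend to zero.
\end{proof}

The next statement is \cite[Theorem 1]{MS2}. We make explicit two conventions that are implicit there: the system is consistent, and the condition is imposed at the eigenvalues of modulus one other than $1$, where the fraction is undefined.

\begin{theorem}\label{main}
Let $A$ be PD, let $C$ be PSD, and let \eqref{saddle} be consistent. Assume that
\begin{equation}\label{cond}
r^*\bigl(P_\beta-B_SP_\alpha^{-1}B_P^*+C_SP_\beta^{-1}C_P\bigr)r\neq\frac{1+\lambda}{1-\lambda}\,r^*Cr
\end{equation}
whenever $\lambda\in\sigma(\Gamma)$, $|\lambda|=1$, $\lambda\neq1$ and $0\neq r\in\nul(C+C^*)$. Then the EPSS iteration is semi-convergent.
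\end{theorem}

\begin{proof}
For $u\in\mathbb{C}^{n+m}$, let $v=[z;r]=(\Sigma+\cP)^{-1}(\Sigma-\cS)u$ be its half-step, so that
\begin{equation}\label{half}
(\Sigma-\cS)u=(\Sigma+\cP)v,\qquad (\Sigma+\cS)\Gamma u=(\Sigma-\cP)v.
\end{equation}
Put $\cW=\Sigma-\cS\Sigma^{-1}\cS$ and $\cD=\Sigma+\cS\Sigma^{-1}\cP$. As $\cS$ is skew-Hermitian, $\cW=(\Sigma\pm\cS)^*\Sigma^{-1}(\Sigma\pm\cS)$ for either sign, and so $\cW$ is HPD. Taking squared $\Sigma^{-1}$-norms in \eqref{half} and subtracting gives
\begin{equation}\label{energy}
\|u\|_{\cW}^2-\|\Gamma u\|_{\cW}^2=2v^*(\cP+\cP^*)v=2z^*(A+A^*)z+2r^*(C+C^*)r\geqslant0.
\end{equation}
Multiplying the two equations in \eqref{half} by $(\Sigma+\cS)\Sigma^{-1}$ and $(\Sigma-\cS)\Sigma^{-1}$, respectively, gives
\begin{equation}\label{pencil}
\cW u=(\cD+\cA)v,\qquad \cW\Gamma u=(\cD-\cA)v.
\end{equation}

Suppose that $\Gamma u=\lambda u$ with $u\neq0$, $|\lambda|=1$ and $\lambda\neq1$. Then $v\neq0$ and the left side of \eqref{energy} vanishes, so $z=0$ and $0\neq r\in\nul(C+C^*)$. By \eqref{pencil} we have $(\cD-\cA)v=\lambda(\cD+\cA)v$, that is,
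\begin{equation}\label{eig}
\cD\begin{bmatrix}0\\r\end{bmatrix}=\frac{1+\lambda}{1-\lambda}\,\cA\begin{bmatrix}0\\r\end{bmatrix}.
\end{equation}
The $(2,2)$-block of $\cD$ is $P_\beta-B_SP_\alpha^{-1}B_P^*+C_SP_\beta^{-1}C_P$, and that of $\cA$ is $C$. Hence the last block row of \eqref{eig}, multiplied by $r^*$, contradicts \eqref{cond}.

Thus $\Gamma$ has no such eigenvalue, and its powers are bounded by \eqref{energy}. By Lemma~\ref{powers} and \eqref{error}, $u^k$ tends to a vector $\hat u+e$ with $\Gamma e=e$. For $u=e$, the sum of the equations in \eqref{half} gives $v=e$, and the first of them then reads $\cA e=0$. So $\hat u+e$ solves \eqref{saddle}.
\end{proof}

The theorem is now proved, and the rest of this section records consequences. The first is \cite[Corollary 1]{MS2}.

\begin{corollary}\label{suff}
Let $A$ be PD, let $C$ be PSD with $\nul(C+C^*)\subseteq\nul(C)$, and let \eqref{saddle} be consistent. The EPSS iteration is semi-convergent provided that
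\begin{equation}\label{cond2}
r^*\bigl(P_\beta+C_SP_\beta^{-1}C_S^*\bigr)r\neq r^*B_SP_\alpha^{-1}B_P^*r\qquad\text{for all } 0\neq r\in\nul(C+C^*).
\end{equation}
Each of the following implies \eqref{cond2}:
\begin{enumerate}
\item $r^*B_SP_\alpha^{-1}B_P^*r\leqslant0$ for all $r\in\nul(C+C^*)$;
\item $\nul(C+C^*)\subseteq\nul(B_S^*)\cup\nul(B_P^*)$;
\item $B_S=0$, or $B_P=0$, or $C$ is PD.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r\in\nul(C+C^*)$, then $Cr=0$ and so $C_Pr=-C_Sr=C_S^*r$. This turns the inequality in \eqref{cond} into the one in \eqref{cond2}. The left side of \eqref{cond2} is positive, so item 1 is sufficient. Item 3 implies item 2, which implies item 1.
\end{proof}

The inclusion $\nul(C+C^*)\subseteq\nul(C)$ holds whenever $C$ is HPSD. For such $C$, as observed in \cite{MS2}, the corollary covers the HSS and DPSS methods, where $B_P=0$, and the shift-splitting methods, where $B_S=0$.

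Keeping both block rows of \eqref{eig} gives an exact criterion in which $\Gamma$ does not appear. For the HSS method, necessary and sufficient conditions were obtained in \cite{BGLi,Bai}.

\begin{corollary}\label{exact}
Let $A$ be PD, let $C$ be PSD, and let \eqref{saddle} be consistent. The EPSS iteration fails to be semi-convergent if and only if there are $t\in\mathbb{R}$ and $0\neq r\in\nul(C+C^*)$ such that
\begin{equation}\label{both}
\begin{cases}
\bigl(A_SP_\alpha^{-1}B_P^*+B_S^*P_\beta^{-1}C_P\bigr)r=\mathrm{i}t\,B^*r,\\[1mm]
\bigl(P_\beta-B_SP_\alpha^{-1}B_P^*+C_SP_\beta^{-1}C_P\bigr)r=\mathrm{i}t\,Cr.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
With $v=[0;r]$, the system \eqref{both} says that $\cD v=\mathrm{i}t\cA v$. The relation $\mathrm{i}t=(1+\lambda)/(1-\lambda)$ is a bijection between the real numbers $t$ and the points $\lambda\neq1$ of the unit circle.

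If the iteration is not semi-convergent, the last paragraph of the proof of Theorem~\ref{main} shows that $\Gamma$ has an eigenvalue $\lambda\neq1$ of modulus one. The derivation of \eqref{eig}, which did not use \eqref{cond}, then yields \eqref{both}.

Conversely, let \eqref{both} hold, let $\lambda$ correspond to $t$, and put $u=(\Sigma-\cS)^{-1}(\Sigma+\cP)v\neq0$. Then $(\cD-\cA)v=\lambda(\cD+\cA)v$, so $\Gamma u=\lambda u$ by \eqref{pencil}. For $u^0=\hat u+u$, the iterates $\hat u+\lambda^ku$ have no limit.
\end{proof}

\section{A numerical example}

The introduction of \cite{MS2} describes the semi-convergence of the EPSS method as unconditional. The following example, which can be checked by hand, shows that a hypothesis such as \eqref{cond} is in fact needed, even for real matrices and $C=0$.

Take $n=m=2$, let $A=A_P$ be any PD matrix, and set
\[
A_S=C_P=C_S=0,\qquad B_P=B_S=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad P_\alpha=P_\beta=I,\qquad b=0.
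\]
Let $e_1,e_2$ be the standard basis of $\mathbb{C}^2$. The matrix $B=\diag(2,0)$ is rank deficient, and $\cA$ is singular because $\cA[0;e_2]=0$. The system \eqref{both} holds with $r=e_1$ and $t=0$. Explicitly, $u=[e_1;0]$ and $v=[0;e_1]$ satisfy
\[
(I-\cS)u=\begin{bmatrix}e_1\\e_1\end{bmatrix}=(I+\cP)v,\qquad
(I-\cP)v=\begin{bmatrix}-e_1\\e_1\end{bmatrix}=-(I+\cS)u.
\]
Hence $\Gamma u=-u$, and the iteration started at $u$ alternates between $u$ and $-u$.

\section{Conclusion}

The semi-convergence theorem of Masoudi and Salkuyeh follows from two operations on the half-step equations \eqref{half}. Taking norms bounds the powers of the iteration matrix and locates the half-steps of its eigenvectors with eigenvalues on the unit circle. Multiplying by $(\Sigma\pm\cS)\Sigma^{-1}$ produces the matrix $\Sigma+\cS\Sigma^{-1}\cP$, whose $(2,2)$-block is the matrix in their condition. For consistent systems with $A$ PD and $C$ PSD, the same two operations characterize semi-convergence exactly.

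\end{document}
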